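# An asymptotically sharp a priori bound for the optimality gap in multi-bang control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-bang problem uses an $L^2$ cost with weight $\alpha$ and an $L^0$-type cost with weight $\beta$ to steer a distributed control towards finitely many values. Clason and Kunisch bounded the optimality gap of the solution of a formal optimality system by the measure of a set that depends on this solution. For Dirichlet problems in divergence form with bounded measurable coefficients, we bound the gap by an explicit integral of the data, provided the operator maps the target to a measure. For attainable targets, the bound is asymptotically exact as $\alpha\to0$ with $\beta$ or $\beta/\alpha$ fixed. This gives a necessary and sufficient condition for minimizers to exist for arbitrarily small $\alpha$. For every square integrable target, the gap is continuous in the weights, and nonexistence persists when the weights are perturbed and a state with $L^1$-small source is added to the target. Finally, for Lipschitz domains and leading coefficients, and targets generated by a strictly admissible $C^1$ control that crosses the control states nondegenerately, we compute the next term of the gap, of order $\alpha^{1/5}$, with its constant.

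## 1. Introduction

We study the multi-bang control problem

$$
\begin{cases}\displaystyle\min_{u,y}\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\,\big|\{x\in\Omega: u(x)\notin W\}\big|\\[1mm] \text{s.t.}\quad Ay=u,\quad u_1\le u\le u_d\ \text{ a.e. in }\Omega .\end{cases}\tag{1.1}
$$

Here $\alpha,\beta>0$, the set $W$ consists of $d\ge2$ control states $u_1<\dots<u_d$, the domain $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded, and $z\in L^2(\Omega)$. The operator is

$$
A:H_0^1(\Omega)\to H^{-1}(\Omega),\qquad Ay=-\operatorname{div}(a\nabla y)+\operatorname{div}(by),
$$

with $a,b$ bounded and measurable and $a$ uniformly elliptic. We write $U$ for the set of admissible controls, $J(u)$ for the reduced cost, and $g$ for the pointwise control cost including the constraint. A target is *attainable* if it lies in $A^{-1}U$.

Problem (1.1) was introduced by Clason and Kunisch [1], for abstract isomorphisms $A$, following an approach of Ito and Kunisch [2]. They proved that the system

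$$
A\bar y=\bar u,\qquad A^*\bar p=z-\bar y,\qquad \bar u\in\partial g^*(\bar p)\ \text{ a.e.}\tag{1.2}
$$

has a unique solution, and that [1, Theorem 3.2]

$$
J(\bar u)-\inf J\le\beta|\mathcal C| .\tag{1.3}
$$

The *critical set* $\mathcal C$ consists of the points where $\bar u$ lies in the interior of the interval $\partial g^*(\bar p)$.

Later work identified (1.2) as the optimality system of a convex relaxation and bounded the gap by the Fenchel duality gap of $(\bar u,\bar p)$ [3, Lemma 2.2]. Nonlinear state equations were treated in [4]. For an $L^0$ cost and semilinear equations with measurable coefficients, Casas and Wachsmuth [5, Corollary 4.3] showed that a relaxed minimizer is optimal if certain level sets of its adjoint state are null. All these criteria involve the unknown solution. An explicit example of nonexistence is given in [6, Section 4.5]. Lou [7, 8] obtained existence and nonexistence results for other nonconvex elliptic problems by examining the singular set of a relaxed control, and Section 3 follows that strategy. The limit $\alpha\to0$ for the relaxed problem was studied as a regularization method in [9].

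Our aim is to determine the gap from the data. Put $s=\sqrt{2\beta/\alpha}$. For $v\in(u_i,u_{i+1})$ let

$$
\gamma_s(v)=\begin{cases}1-s^{-2}(v-u_i)(u_{i+1}-v)&\text{if }u_{i+1}-u_i\le2s,\\ \big(1-s^{-1}\operatorname{dist}(v,W)\big)_+^2&\text{if }u_{i+1}-u_i\ge2s,\end{cases}
$$

and let $\gamma_s(v)=0$ for all other $v\in\mathbb R$. Then $0\le\gamma_s\le1$. We prove the following.

1. If $Az$ is a measure whose absolutely continuous part has density $f$, then (1.3) improves to
$$J(\bar u)-\inf J=\beta\int_{\mathcal C}\gamma_s(f)\,dx\le\beta\int_\Omega\gamma_s(f)\,dx$$
(Theorem 3.3). The last integral involves only the data.
2. For every $z\in L^2(\Omega)$, the gap is continuous in $(\alpha,\beta)$. It is lower semicontinuous if, in addition, $z$ is replaced by $z+A^{-1}e$ with $e\in L^2(\Omega)$ and $\|e\|_{L^1}\to0$ (Theorem 4.4).
3. For attainable targets and $\alpha\to0$ with $\beta$ or $\beta/\alpha$ fixed, the inequality in 1 is an equality up to $o(\beta)$. This characterizes the attainable targets for which (1.1) is solvable for arbitrarily small $\alpha$ (Corollary 4.6).
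4. In the same limit, and under the regularity and nondegeneracy assumptions (H1) and (H2) of Section 5,
$$J(\bar u)-\inf J=\beta\Big(\int_\Omega\gamma_s(f)\,dx-\Lambda\alpha^{1/5}+o(\alpha^{1/5})\Big)$$
with an explicit surface integral $\Lambda$ (Theorem 5.4).

For Lipschitz coefficients and $z\in H^2_{\rm loc}$, statement 1 follows from relaxation and the classical differentiation along singular arcs, as in [1, Proposition 2.3]. Its extension to rough data and statements 2–4 are, to our knowledge, new.

The main difficulty lies in the lower bounds. They require that $\bar p$ be exactly constant on large sets, which does not follow from convergence in norm. Moreover, $\bar p$ solves a fourth-order variational inequality, so there is no comparison principle. We build on the local energy method for dead cores, see Bernis [10] and Díaz and Véron [11]. We combine it with a covering argument that allows measurable coefficients and allows the sign condition to fail on a set of small density.

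Section 2 recalls the relaxation, and Section 3 proves the a priori bound. Its stability and sharpness are the subject of Section 4. The expansion is derived in Section 5.

## 2. Relaxed problem

The material in this section is known in substance [3, 4, 12]. The operator $A^*$, and hence $A$, is an isomorphism by [13, Theorem 8.3]. Note that $A^*$ annihilates constants. Relations between sets are understood up to null sets.

### 2.1. Convex envelope

Let $s_i=\min\{s,\frac12(u_{i+1}-u_i)\}$. For $v\in(u_i,u_{i+1})$, let $\tau_s(v)$ be the projection of $v$ onto $[u_i+s_i,\,u_{i+1}-s_i]$. Define

$$
\hat g(v)=\frac\alpha2u_1^2+\alpha\int_{u_1}^v\tau_s(r)\,dr\quad\text{for }v\in[u_1,u_d],
$$

and $\hat g=\infty$ elsewhere. Since $\tau_s$ is nondecreasing, $\hat g$ is convex. Integration gives $g=\hat g+\beta\gamma_s$. The set

$$
N_s=\{\gamma_s>0\}=\{v\in[u_1,u_d]:0<\operatorname{dist}(v,W)<s\}
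$$

is a finite union of open intervals, and $\hat g$ is affine on each of them. Hence $\hat g=g^{**}$, and the last relation in (1.2) means $\bar p\in\partial\hat g(\bar u)$. Thus $\bar u$ is the unique minimizer of the strictly convex functional

$$
\hat J(u)=\frac12\|A^{-1}u-z\|_{L^2}^2+\int_\Omega\hat g(u)\,dx .
$$

These definitions make sense for all $(\alpha,s)\in[0,\infty)\times(0,\infty]$, and we use them to define $(\bar u,\bar y,\bar p)$ on this larger parameter set. Both $\hat g$ and $\gamma_s$ depend continuously on $(\alpha,s)$, uniformly on $[u_1,u_d]$.

Suppose that $[v-\delta,v+\delta]\subset N_s$, and let $t=\alpha\tau_s(v)$. If $p\in\partial\hat g(u)$, then $p>t$ forces $u\ge v+\delta$, and $p<t$ forces $u\le v-\delta$. Therefore

$$
(u-v)(p-t)\ge\delta|p-t|\qquad\text{whenever }p\in\partial\hat g(u).\tag{2.1}
$$

### 2.2. Exact gap

We set

$$
\mathcal D=\{\bar u\in N_s\}\subset\mathcal C,\qquad \Gamma(\alpha,s,z)=\int_\Omega\gamma_s(\bar u)\,dx .
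$$

**Proposition 2.1.** *For $\alpha,\beta>0$ we have $J(\bar u)-\inf J=\beta\,\Gamma(\alpha,s,z)$. Problem (1.1) has a solution if and only if $\Gamma(\alpha,s,z)=0$, and then $\bar u$ is its only solution.*

*Proof.* For each component $(v^-,v^+)$ of $N_s$, choose functions $u^k$ on $\{v^-<\bar u<v^+\}$ that take values in $\{v^-,v^+\}$ and converge weakly to $\bar u$ there. Put $u^k=\bar u$ outside $\mathcal D$. Then $J(u^k)=\hat J(u^k)\to\hat J(\bar u)$, because $\hat g$ is affine on $[v^-,v^+]$ and $A^{-1}$ is compact on $L^2(\Omega)$.

Since $J\ge\hat J$, we obtain $\inf J=\hat J(\bar u)=J(\bar u)-\beta\Gamma$. A minimizer of $J$ therefore minimizes $\hat J$ and equals $\bar u$. ∎

## 3. A priori bound

For a ball $B$ and $1\le\theta\le\infty$, let $[v]_{\theta,B}=|B|^{-1/\theta}\|v\|_{L^\theta(B)}$. Functions in $H^1_0(\Omega)$ and right-hand sides are extended by zero.

We use the following standard estimate. Let $L\in\{A,A^*\}$, $r\le1$, and $Lv=h\in L^\infty$ in $B_r\cap\Omega$. Assume either that $v\in H_0^1(\Omega)$, or that $B_r\subset\Omega$ and $v\in H^1(B_r)$. Then $v$ is continuous in $B_r\cap\Omega$ and

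$$
[v]_{\infty,B_{r/2}}+r[\nabla v]_{2,B_{r/2}}\le C\big([v]_{1,B_r}+r^2[h]_{\infty,B_r}\big).\tag{3.1}
$$

The constant depends only on $n$, the ellipticity constant and the bounds on $a,b$. This is [13, Theorems 8.17, 8.22, 8.25], with the usual interpolation down to the exponent 1, together with Caccioppoli's inequality. No boundary regularity is needed.

### 3.1. Level sets

For the Laplacian, the next lemma is contained in [14]. We also recall a related result of Gigli and Violo on metric measure spaces. We include a proof because we know of no reference for the form needed here.

**Lemma 3.1.** *Let $L\in\{A,A^*\}$, let $\omega\subset\Omega$ be open, and let $v\in H^1_{\rm loc}(\omega)$. Suppose that $\mu=Lv$ is a Radon measure in $\omega$, and let $f$ be the density of its absolutely continuous part. Then $f=0$ a.e. on $\{v=0\}$.*

*Proof.* Put $\theta=2n/(2n-1)$. We first show that, for small balls $B_r\Subset\omega$,

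$$
r^{-2}[v]_{\theta,B_{r/2}}+r^{-1}[\nabla v]_{\theta,B_{r/2}}\le C\big(r^{-2}[v]_{1,B_r}+r^{-n}|\mu|(B_r)\big).\tag{3.2}
$$

We use Stampacchia's duality argument. Rescale to $r=1$. This multiplies $b$ by $r$, so $L$ is uniformly coercive on $H_0^1(B_1)$. Let $v_1\in H_0^1(B_1)$ solve $Lv_1=Lv$. For a bounded vector field $G$, the solution $\psi\in H_0^1(B_1)$ of $L^*\psi=-\operatorname{div}G$ satisfies $\|\psi\|_{L^\infty}\le C\|G\|_{L^{2n}}$ [13, Theorem 8.15]. Approximating $\psi$ in $H_0^1$ by test functions with the same bound, we get

$$
\int G\cdot\nabla v_1=\langle Lv,\psi\rangle\le C\|G\|_{L^{2n}}\,|\mu|(B_1).
$$

Hence $\|v_1\|_{W^{1,\theta}}\le C|\mu|(B_1)$. Applying (3.1) to $v-v_1$ gives (3.2).

Almost every point $x_0$ of $\{v=0\}$ is a density point of this set and satisfies $|\mu-f(x_0)\,dx|(B_r(x_0))=o(r^n)$. For balls centered at such a point, put

$$E(r)=r^{-2}[v]_{1,B_r}+r^{-1}[\nabla v]_{1,B_r}.$$

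Both $v$ and $\nabla v$ vanish a.e. on $\{v=0\}$. Hölder's inequality and (3.2) therefore give $E(r/2)\le o(1)\,(E(r)+1)$ as $r\to0$. Consequently $E(2^{-k})\to0$.

Take $\zeta\in C_c^\infty(B_1(0))$ with integral one, and let $\zeta_r=r^{-n}\zeta((\cdot-x_0)/r)$. Then $|\int\zeta_r\,d\mu|=|\langle Lv,\zeta_r\rangle|\le CE(r)$, while $\int\zeta_r\,d\mu\to f(x_0)$. Thus $f(x_0)=0$. ∎

**Corollary 3.2.** *For all $z\in L^2(\Omega)$, $\alpha\ge0$ and $s\in(0,\infty]$, we have $\bar y=z$ a.e. on each level set of $\bar p$. In particular, $\mathcal D\subset\mathcal C\subset\{\bar y=z\}$.*

*Proof.* Apply Lemma 3.1 with $L=A^*$ and $v=\bar p-t$, $t\in\mathbb R$. On $\mathcal C$, the value of $\bar p$ is one of the finitely many slopes of the affine pieces of $\hat g$. ∎

This removes the regularity assumptions on $a$ and $\bar p$ from the generalized multi-bang principle [1, Proposition 2.3] for the Dirichlet problem.

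### 3.2. Gap and existence

**Theorem 3.3.** *Let $\omega\subset\Omega$ be open with $|\Omega\setminus\omega|=0$, and let $z\in L^2(\Omega)\cap H^1_{\rm loc}(\omega)$. Suppose that $Az$ is a Radon measure in $\omega$ whose absolutely continuous part has density $f$. Then, for all $\alpha,\beta>0$, we have $\bar u=f$ a.e. on $\{\bar y=z\}$, and*

$$
J(\bar u)-\inf J=\beta\int_{\mathcal D}\gamma_s(f)\,dx=\beta\int_{\mathcal C}\gamma_s(f)\,dx\le\beta\int_\Omega\gamma_s(f)\,dx .\tag{3.3}
$$

*In particular, if $f\notin N_s$ a.e., then $\bar u$ is the unique solution of (1.1).*

*Proof.* Lemma 3.1 with $L=A$ and $v=z-\bar y$ gives the first claim. By Corollary 3.2, $\bar u=f$ on $\mathcal C$. Since $\gamma_s(\bar u)=0$ outside $\mathcal D$, the rest follows from Proposition 2.1. ∎

For example, let $b=0$ and $0\in W$, and let $z$ be locally constant on an open set of full measure. Then (1.1) is uniquely solvable for all $\alpha,\beta>0$, however rough $a$ is.

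## 4. Stability and sharpness

### 4.1. Local estimates

In this subsection, $p,w\in H_0^1(\Omega)$, $\sigma\in L^\infty(\Omega)$ and $t\in\mathbb R$ satisfy

$$
A^*p=w,\qquad Aw=-\sigma,\qquad q:=p-t .\tag{4.1}
$$

By (3.1), $p$ and $w$ are bounded and continuous in $\Omega$. We call a ball *admissible* if its radius is at most one and either $t=0$ or the ball lies in $\Omega$. On admissible balls, (3.1) applies to both $q$ and $w$, and their products with cutoff functions belong to $H_0^1(\Omega)$.

**Lemma 4.1.** *If $B_r$ is admissible and $B'=B_{r/2}$, then*

$$
[q]_{\infty,B'}+r[\nabla q]_{2,B'}+r^2[w]_{\infty,B'}+r^3[\nabla w]_{2,B'}\le C\big([q]_{1,B_r}+r^4[\sigma]_{\infty,B_r}\big).
$$

*Proof.* Rescale to $B_r=B_1(0)$, and denote the bracket on the right by $K$. Fix $x\in B_1\cap\Omega$, and put $\rho=(1-|x|)/2$ and $m=[w]_{\infty,B_\rho(x)}$. By (3.1),

$$[\nabla w]_{2,B_{\rho/2}(x)}\le C\rho^{-1}(m+K).$$

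Let $0<\vartheta\le\frac12$. Applying (3.1) to $q$ on balls of radius $\vartheta\rho$ and covering $B_{\rho/2}(x)$, we get

$$
[\nabla q]_{2,B_{\rho/2}(x)}\le C\big((\vartheta\rho)^{-n-1}K+\vartheta\rho\,m\big).
$$

Test $A^*q=w$ with $\zeta w$, where $\zeta$ is a cutoff between $B_{\rho/4}(x)$ and $B_{\rho/2}(x)$. This gives

$$
[w]_{2,B_{\rho/4}(x)}^2\le C(m+K)\big(\vartheta m+\vartheta^{-n-1}\rho^{-n-2}K\big).
$$

By (3.1) and Young's inequality, $|w(x)|\le C\vartheta^{1/2}m+C_\vartheta\rho^{-n-2}K$.

The number $H=\sup_{B_1}(1-|x|)^{n+2}|w(x)|$ is finite, and $\rho^{n+2}m\le H$. Hence $H\le C\vartheta^{1/2}H+C_\vartheta K$. Choosing $\vartheta$ small, we obtain $|w|\le CK$ on $B_{3/4}$. The remaining bounds follow from (3.1) on balls of radius $1/4$. ∎

The next result is the key step. A small solution can be nonzero at a point only if the sign condition $\sigma q\ge\delta|q|$ fails on a fixed fraction of some ball around that point.

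**Proposition 4.2.** *Let $0<\delta\le M$, $\|\sigma\|_{L^\infty}\le M$ and $Z=\{x\in\Omega:\sigma q<\delta|q|\}$. There is $\eta>0$, depending only on $\delta$, $M$, $n$ and the constants of the coefficients, with the following property. If $x_0\in\Omega$, $q(x_0)\ne0$, the ball $B_R(x_0)$ is admissible, and $\int_{B_R(x_0)}|q|\le\eta R^{n+4}$, then*

$$
|Z\cap B_r(x_0)|\ge\eta|B_r|\ \text{ for some }r\in(0,R),\qquad\text{and}\qquad\|q\|_{L^\infty(Z)}\ge\eta|q(x_0)| .
$$

*Proof.* Balls without a stated center are centered at $x_0$. Let $\kappa\in(0,\frac1{20}]$ be chosen below, and let $\eta<(\kappa/4)^{n+4}$. The constants $C$ may depend on $M$, but not on $\kappa$.

*Step 1: choice of scale.* The continuous function $\rho\mapsto\int_{B_\rho}|q|-(\kappa\rho)^{n+4}$ is positive for small $\rho$ and negative on $[R/4,R]$. Let $\rho$ be its largest zero in $(0,R/4)$, and put $\ell=4\kappa\rho$. Then

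$$
\int_{B_\rho}|q|=(\kappa\rho)^{n+4},\qquad\int_{B_{4\rho}}|q|\le\ell^{n+4}.\tag{4.2}
$$

*Step 2: covering.* Put $F=|w||\nabla q|+|q||\nabla w|+|q||w|$. This function vanishes a.e. on $\{q=0\}$.

For $x\in B_{2\rho}\cap\Omega$ with $q(x)\neq0$, let $r_x$ be the largest $r\in(0,2\rho]$ with $\int_{B_r(x)}|q|\ge r^{n+4}$. By (4.2), $r_x\le\ell$, so $10r_x\le2\rho$. By maximality, $\int_{B_{10r_x}(x)}|q|<(10r_x)^{n+4}$. Lemma 4.1 on $B_{10r_x}(x)$ gives

$$
|q(x)|\le Cr_x^4,\qquad\int_{B_{5r_x}(x)}F\le Cr_x^{n+5}\le C\ell\int_{B_{r_x}(x)}|q| .
$$

By Vitali's lemma, there are disjoint balls $B_{r_x}(x)\subset B_{4\rho}$ whose fivefold enlargements cover $B_{2\rho}\cap\{q\neq0\}$. Summing over them and using (4.2), we obtain

$$
[q]_{\infty,B_{2\rho}}\le C\ell^4,\qquad\int_{B_{2\rho}}F\le C\ell^{n+5}.\tag{4.3}
$$

*Step 3: energy identity.* Let $0\le\zeta\le1$ be a cutoff between $B_\rho$ and $B_{2\rho}$. Test $A^*q=w$ with $\zeta w$, test $Aw=-\sigma$ with $\zeta q$, and subtract. The terms without $\nabla\zeta$ cancel, so by (4.3),

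$$
\int\zeta(w^2+\sigma q)=\int\big(w\,a\nabla\zeta\cdot\nabla q-q\,(a\nabla w-bw)\cdot\nabla\zeta\big)\le\frac C\rho\,\ell^{n+5}=C_1\kappa\,(\kappa\rho)^{n+4}.
$$

On the other hand, $\sigma q\ge\delta|q|-2M|q|\chi_Z$. Choose $\kappa=\min\{\frac1{20},\frac\delta{2C_1}\}$. With (4.2) we find

$$
\int_{Z\cap B_{2\rho}}|q|\ge\frac\delta{4M}(\kappa\rho)^{n+4}.
$$

Together with the first bound in (4.3), this proves both claims with $r=2\rho$, after decreasing $\eta$. ∎

To handle perturbations that are small only in $L^1$, we use a variant of the Calderón–Zygmund decomposition [15, Chapter I]. It is adapted to the self-adjoint operator $\mathcal K=A^{-*}A^{-1}$ on $L^2(\Omega)$.

**Lemma 4.3.** *If $e\in L^2(\Omega)$ and $\|e\|_{L^1}$ is sufficiently small, there are $h\in L^\infty(\Omega)$ and an open set $O$ such that*

$$
\|h\|_{L^\infty}+|O|\le C\|e\|_{L^1}^{1/2},\qquad\mathcal K(e-h)=0\ \text{ a.e. in }\Omega\setminus O .
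$$

*Proof.* Assume $e\ne0$ and let $\vartheta=\|e\|_{L^1}^{1/2}$. Let $O\subset\mathbb R^n$ be the set where the Hardy–Littlewood maximal function of $e$ exceeds $\vartheta$. Then $|O|\le C\vartheta$, and $|e|\le\vartheta$ a.e. outside $O$. For small $\vartheta$, the function $r(x)=\operatorname{dist}(x,\mathbb R^n\setminus O)$ is at most one. Comparison with a ball centered at a nearest point of $\mathbb R^n\setminus O$ shows that

$$\int_{B_{r(y)}(y)}|e|\le C\vartheta\, r(y)^n\qquad\text{for }y\in O.$$

Let $\psi\in L^\infty(\Omega)$ vanish on $O$, and put $v=\mathcal K\psi$. Lemma 4.1 with $t=0$ gives $|v(x)|\le C[v]_{1,B_{r(x)/2}(x)}$ for $x\in O\cap\Omega$. If $|x-y|<r(x)/2$, then $|x-y|<r(y)<\frac32r(x)$. By Fubini's theorem,

$$
\int_O|e||v|\le C\int_O|v(y)|\,r(y)^{-n}\int_{B_{r(y)}(y)}|e(x)|\,dx\,dy\le C\vartheta\|v\|_{L^1}.
$$

Hence $|\int ev|\le C\vartheta\|v\|_{L^1}$ for all such $v$. The Hahn–Banach theorem provides $h$ with $\|h\|_{L^\infty}\le C\vartheta$ and $\int(e-h)\mathcal K\psi=0$ for all such $\psi$. Since $\mathcal K$ is self-adjoint, the claim follows. ∎

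### 4.2. Dependence on the data

**Theorem 4.4.** *Let $z\in L^2(\Omega)$, and let $(\alpha_k,s^k)\to(\alpha,s)$ in $[0,\infty)\times(0,\infty]$. Let $z_k=z+A^{-1}e_k$ with $e_k\in L^2(\Omega)$ and $\|e_k\|_{L^1}\to0$. Denote the corresponding solutions by $(\bar u_k,\bar y_k,\bar p_k)$. Then*

$$
\big|\{x\in\mathcal D:\bar u_k(x)\ne\bar u(x)+e_k(x)\}\big|\to0\tag{4.4}
$$

*and*

$$\liminf_{k\to\infty}\Gamma(\alpha_k,s^k,z_k)\ge\Gamma(\alpha,s,z).$$

*If $e_k=0$ for all $k$, then $\Gamma(\alpha_k,s^k,z)\to\Gamma(\alpha,s,z)$.*

*Proof.* *Step 1: convergence in norm.* Take $h_k,O_k$ from Lemma 4.3, with $h_k=0$ and $O_k=\emptyset$ if $e_k=0$. Put

$$
\sigma_k=\bar u_k-\bar u-h_k,\qquad w_k=-A^{-1}\sigma_k,\qquad p_k=A^{-*}w_k .
$$

The $\sigma_k$ are bounded in $L^\infty$, and hence the $p_k$ are bounded in $L^2$. Since $\bar p_k-\bar p=p_k+\mathcal K(e_k-h_k)$, we have $p_k=\bar p_k-\bar p$ outside $O_k$.

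Let $\hat g_k$ be the envelope for $(\alpha_k,s^k)$. Adding the two subgradient inequalities gives

$$
(\bar u_k-\bar u)(\bar p_k-\bar p)\ge-2\sup_{[u_1,u_d]}|\hat g_k-\hat g| .
$$

The right-hand side, $\|h_k\|_{L^\infty}$ and $|O_k|$ all tend to zero. Thus $\|w_k\|_{L^2}^2=-\int\sigma_kp_k\le o(1)$, and so $w_k\to0$ and $p_k\to0$ in $L^2(\Omega)$.

*Step 2: exact coincidence.* Let $I\subset N_s$ be a compact interval and $E=\{\bar u\in I\}$. Choose $\delta>0$ with $I+[-2\delta,2\delta]\subset N_s$. For large $k$, this larger interval also lies in $N_{s^k}$. The slope $t_k$ of $\hat g_k$ on it converges to the slope $t$ of $\hat g$. Hence $q_k=p_k-(t_k-t)$ tends to zero in $L^1(\Omega)$.

On $E\setminus O_k$ we have $\bar p=t$ and $q_k=\bar p_k-t_k$. There, (2.1) gives

$$\sigma_kq_k\ge(2\delta-|h_k|)|q_k|\ge\delta|q_k|$$

for large $k$. So the set $Z$ in Proposition 4.2 is contained in $(\Omega\setminus E)\cup O_k$. The constant $\eta$ there can be taken independent of $k$.

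For $R\le1$, let $E_R$ be the set of $x\in E$ such that $B_R(x)\subset\Omega$ and $|B_r(x)\setminus E|\le\frac\eta2|B_r|$ for all $r<R$. By Lebesgue's density theorem, $|E\setminus E_R|\to0$ as $R\to0$.

Fix $R$, and let $k$ be so large that $\|q_k\|_{L^1(\Omega)}\le\eta R^{n+4}$. If $x\in E_R$ and $q_k(x)\ne0$, Proposition 4.2 yields a ball with $|O_k\cap B_r(x)|\ge\frac\eta2|B_r|$. By the weak maximal inequality, such points form a set of measure at most $C|O_k|/\eta$. Letting $k\to\infty$ and then $R\to0$, we conclude that

$$|E\cap\{\bar p_k\ne t_k\}|\to0 .$$

On $E\cap\{\bar p_k=t_k\}$, Corollary 3.2 gives $\bar y_k=z_k$ and $\bar y=z$. Thus $A^{-1}(\bar u_k-\bar u-e_k)$ vanishes there, and Lemma 3.1 gives $\bar u_k=\bar u+e_k$ a.e. on this set. Exhausting the finitely many components of $N_s$ by compact intervals proves (4.4).

*Step 3: the gap.* By (4.4), $\bar u_k\to\bar u$ in measure on $\mathcal D$. Since $\gamma_s$ is continuous on the open set $N_s$ and $\gamma_{s^k}\to\gamma_s$ uniformly, Fatou's lemma gives the lower bound.

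Now let $e_k=0$. Then $\bar y_k\to\bar y$ in $L^2$ by Step 1. For every $\vartheta>0$,

$$
\{\bar y_k=z\neq\bar y\}\subset\{0<|\bar y-z|<\vartheta\}\cup\{|\bar y_k-\bar y|\ge\vartheta\},
$$

so the measure of the set on the left tends to zero. Moreover, $\bar u_k=\bar u$ a.e. on $\{\bar y_k=\bar y\}$ by Lemma 3.1. Using Corollary 3.2, we obtain

$$
\Gamma(\alpha_k,s^k,z)=\int_{\{\bar y_k=z\}}\gamma_{s^k}(\bar u_k)\le\int_\Omega\gamma_{s^k}(\bar u)+o(1)=\Gamma(\alpha,s,z)+o(1).\qquad∎
$$

Proposition 2.1 now shows that nonexistence is an open condition.

**Corollary 4.5.** *Suppose that (1.1) has no solution for some $\alpha,\beta>0$ and $z\in L^2(\Omega)$. Then it has none for the data $(\alpha',\beta',z+A^{-1}e)$ whenever $e\in L^2(\Omega)$ and $|\alpha'-\alpha|+|\beta'-\beta|+\|e\|_{L^1}$ is sufficiently small.*

The case $\alpha=0$ of Theorem 4.4 gives the converse of Theorem 3.3.

**Corollary 4.6.** *Let $z=A^{-1}f$ with $f\in U$, and let $\alpha$ vary with either $\beta/\alpha$ or $\beta$ fixed. Put $s_*=s$ in the first case and $s_*=\infty$ in the second. Then*

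$$
\lim_{\alpha\to0}\frac{J(\bar u)-\inf J}\beta=\int_\Omega\gamma_{s_*}(f)\,dx,
$$

*and the following statements are equivalent:*

(i) *$f\notin N_{s_*}$ a.e. (for fixed $\beta$, this means $f\in W$ a.e.);*

(ii) *problem (1.1) has a solution for every $\alpha>0$;*

(iii) *problem (1.1) has a solution for each member of some sequence $\alpha_k\to0$.*

*Proof.* For $\alpha=0$, the minimizer of $\hat J$ is $f$. The limit therefore follows from Theorem 4.4 and Proposition 2.1, and it shows that (iii) implies (i). Since $N_s\subset N_{s_*}$, Theorem 3.3 shows that (i) implies (ii), which in turn implies (iii). ∎

**Remark 1.** Convergence of $e_k$ in $L^1$ cannot be replaced by weak convergence in $L^2$. Take $u^k$ from the proof of Proposition 2.1 and $e_k=u^k-\bar u$. Then $(u^k,A^{-1}u^k,\bar p)$ solves (1.2) for the target $z_k$, and $\gamma_s(u^k)=0$. So (1.1) is solvable for every $z_k$, although $z_k-z\to0$ in $H_0^1(\Omega)$.

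## 5. Asymptotic expansion

We now compute the next term of the gap under the following assumptions.

**(H1)** The domain $\Omega$ is Lipschitz, and $a$ is Lipschitz continuous.

**(H2)** We have $z=A^{-1}f$, where $f\in C^1(\mathbb R^n)$ and $u_1<f<u_d$ on $\overline\Omega$. Moreover, $\nabla f\neq0$ on $\{f\in W\}\cap\overline\Omega$, and $\mathcal H^{n-1}(\{f\in W\}\cap\partial\Omega)=0$.

Throughout, $\alpha\to0$ with $\beta$ or $\beta/\alpha$ fixed, and $\varepsilon=\alpha^{1/5}$. In both cases $s_i$, $\tau_s$ and $N_s$ are independent of $\alpha$ once $\alpha$ is small. Constants may depend on the remaining data, but not on $\alpha$. Note that (4.1) holds with $p=\bar p$, $w=z-\bar y$ and $\sigma=\bar u-f$.

### 5.1. Localization

By (H1), $A^*$ has the form $\mathcal L=-a:\nabla^2+\tilde b\cdot\nabla$ with $\tilde b$ bounded. In (4.1) we have $q\in H^2_{\rm loc}$ [13, Theorem 8.8], and

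$$
\int\mathcal Lq\,\mathcal L\psi=-\int\sigma\psi\qquad\text{for all compactly supported }\psi\in H^2(\Omega).\tag{5.1}
$$

Let $v\in H^2_{\rm loc}$, and let $0\le\zeta\le1$ be a smooth cutoff with $|\nabla\zeta|^2+|\nabla^2\zeta|\le D^2$, where $D\ge1$. Put

$$X=\int\zeta^4|\mathcal Lv|^2,\qquad Y=D^2\int\zeta^2|\nabla v|^2,\qquad Q=D^4\int_{\operatorname{supp}\zeta}v^2 .$$

Integration by parts in $\int\zeta^2v\,\mathcal Lv$ gives $Y\le C(\sqrt{XQ}+Q)$. The product rule gives $\int\mathcal Lv\,\mathcal L(\zeta^4v)\ge X-C\sqrt{X(Y+Q)}$. By Young's inequality,

$$
\int\zeta^4|\mathcal Lv|^2+D^2\int\zeta^2|\nabla v|^2\le2\int\mathcal Lv\,\mathcal L(\zeta^4v)+CD^4\int_{\operatorname{supp}\zeta}v^2 .\tag{5.2}
$$

The constant is uniform under the rescalings $x=x_0+R\xi$ with $R\le1$.

We need a dead core estimate with the exact dependence on $\delta$. It is a version of the energy method of [10].

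**Lemma 5.1.** *There is $\eta_0>0$ with the following property. Let (4.1) hold, let $B_R\subset\Omega$ with $R\le1$, and let $\delta>0$. If $\sigma q\ge\delta|q|$ in $B_R$ and $[q]_{2,B_R}\le\eta_0\delta R^4$, then $q=0$ in $B_{R/2}$.*

*Proof.* By scaling we may take $R=\delta=1$. Put $r_k=\frac12+2^{-k-1}$ and $X_k=\int_{B_{r_k}}q^2$. Let $\zeta$ be a cutoff between $B_{r_{k+1}}$ and $B_{r_k}$ with $D=C2^k$. By (5.1) and (5.2), the function $v=\zeta^4q$ satisfies

$$\|v\|_{L^1}+\|\nabla v\|_{L^2}^2\le C16^kX_k .$$

Nash's inequality $\|v\|_{L^2}^{2+4/n}\le C\|\nabla v\|_{L^2}^2\|v\|_{L^1}^{4/n}$ now gives $X_{k+1}\le(C16^kX_k)^{(n+4)/(n+2)}$. The exponent exceeds one, so $X_k\to0$ if $X_0$ is small enough. ∎

Put $\delta(x)=\operatorname{dist}(f(x),\mathbb R\setminus N_s)$ and $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$.

**Lemma 5.2.** *There is $K\ge1$ such that, for small $\alpha$, we have $\|\bar p\|_{L^\infty}\le K\alpha$, and $\bar p\equiv\alpha\tau_s(f(x))$ near every $x\in\Omega$ with*

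$$
\delta(x)\ge K\varepsilon\qquad\text{and}\qquad\delta(x)\varrho(x)^4\ge K\varepsilon^5 .\tag{5.3}
$$

*Almost every such $x$ belongs to $\mathcal D$.*

*Proof.* From $\hat J(\bar u)\le\hat J(f)$ we get $\|w\|_{L^2}^2\le C\alpha$, so $\|\bar p\|_{L^1}\to0$. Where $|\bar p|>\alpha\max_i|u_i|$, the control equals $u_d$ or $u_1$ according to the sign of $\bar p$. By (H2), $\sigma\bar p\ge\delta_0|\bar p|$ there, with a fixed $\delta_0>0$. The second conclusion of Proposition 4.2, with $t=0$ and $R=1$, gives $\|\bar p\|_{L^\infty}\le C\alpha$.

Now let $x$ satisfy (5.3), and put $R=\min\{\varrho(x),c\,\delta(x)\}$. Here $c\in(0,1]$ is independent of $x$ and so small that $R\le1$ and $|f-f(x)|\le\delta(x)/3$ on $B_R(x)$. By (2.1), the function $q=\bar p-\alpha\tau_s(f(x))$ satisfies $\sigma q\ge\frac12\delta(x)|q|$ in this ball. Also $|q|\le C\alpha$, whereas $\delta(x)R^4\ge c^4K\alpha$.

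For large $K$, Lemma 5.1 gives $q=0$ near $x$. Hence $w=0$ and $\bar u=f\in N_s$ near $x$. ∎

### 5.2. Layer profile

Let

$$\mathcal B=\{x\in\Omega:f(x)\in N_s\}\setminus\mathcal D,\qquad\Sigma_i=\{x\in\Omega:f(x)=u_i\},\quad1<i<d.$$

At a point of $\Sigma_i$ we write

$$
m=|\nabla f|,\qquad\nu=\frac{\nabla f}m,\qquad a_\nu=a\nu\cdot\nu,\qquad\ell=\Big(\frac{45\,a_\nu^2\,(s_{i-1}+s_i)}{2m}\Big)^{1/5}.
$$

**Proposition 5.3.** *For every $x_0\in\Sigma_i$, the functions $\xi\mapsto\chi_{\mathcal B}(x_0+\varepsilon\xi)$ converge in $L^1_{\rm loc}(\mathbb R^n)$ to the characteristic function of the slab $\{|\xi\cdot\nu|<\ell\}$.*

*Proof.* Write $\xi_\nu=\xi\cdot\nu$, $\tau_-=u_i-s_{i-1}$ and $\tau_+=u_i+s_i$. With $x=x_0+\varepsilon\xi$, define

$$
P_\varepsilon(\xi)=\frac{\bar p(x)}\alpha,\qquad F_\varepsilon(\xi)=\frac{f(x)-u_i}\varepsilon,\qquad U_\varepsilon(\xi)=\frac{\bar u(x)-u_i}\varepsilon .
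$$

Since $\varepsilon^4/\alpha=1/\varepsilon$, equation (5.1) becomes

$$
\int\mathcal L_\varepsilon P_\varepsilon\,\mathcal L_\varepsilon\psi=\int(F_\varepsilon-U_\varepsilon)\psi .\tag{5.4}
$$

The coefficients of the rescaled operators $\mathcal L_\varepsilon$ converge locally uniformly to those of $\mathcal L_0=-a(x_0):\nabla^2$, and $F_\varepsilon\to m\xi_\nu$ locally uniformly.

The function $\hat g$ has slope $\alpha\tau_-$ on $(u_i-s_{i-1},u_i)$ and slope $\alpha\tau_+$ on $(u_i,u_i+s_i)$. Hence, for some $c>0$,

$$
U_\varepsilon\,(P_\varepsilon-\tau)\ge\frac c\varepsilon\operatorname{dist}\big(P_\varepsilon,[\tau_-,\tau_+]\big)\qquad\text{for all }\tau\in[\tau_-,\tau_+].\tag{5.5}
$$

*Step 1: compactness.* By Lemma 5.2, $|P_\varepsilon|\le K$. Insert $\psi=\zeta^4(P_\varepsilon-\tau_+)$ in (5.4), and use (5.2) and (5.5). This bounds $\mathcal L_\varepsilon P_\varepsilon$ and $\nabla P_\varepsilon$ in $L^2_{\rm loc}$, and it bounds $\varepsilon^{-1}\operatorname{dist}(P_\varepsilon,[\tau_-,\tau_+])$ in $L^1_{\rm loc}$.

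By interior $H^2$ estimates, every sequence $\varepsilon\to0$ has a subsequence along which $P_\varepsilon\to P$ weakly in $H^2_{\rm loc}$ and strongly in $H^1_{\rm loc}$. The limit satisfies $\tau_-\le P\le\tau_+$. By Lemma 5.2, $P=\tau_\pm$ on $\{\pm m\xi_\nu>K\}$.

*Step 2: an explicit profile.* Put $P_*(\xi)=\Phi(\xi_\nu)$, where

$$
\Phi(r)=\tau_-+\frac m{24a_\nu^2}\int_{-\infty}^r(\ell^2-\rho^2)_+^2\,d\rho .
$$

We have $\int_{-\ell}^\ell(\ell^2-\rho^2)^2d\rho=\frac{16}{15}\ell^5$, so the choice of $\ell$ gives $\Phi=\tau_+$ on $[\ell,\infty)$. The function $\Phi$ is $C^2$ and satisfies $a_\nu^2\Phi''''(r)=mr$ on $(-\ell,\ell)$. The limits of $a_\nu^2\Phi'''$ at $\pm\ell$ from inside this interval equal $m\ell^2/3$. Thus, for compactly supported $\psi\in H^2$,

$$
\int\mathcal L_0P_*\,\mathcal L_0\psi=\int_{\{|\xi_\nu|<\ell\}}m\xi_\nu\psi+\frac{m\ell^2}3\Big(\int_{\{\xi_\nu=-\ell\}}\psi-\int_{\{\xi_\nu=\ell\}}\psi\Big).
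$$

The difference $G=P-P_*$ is nonpositive on $\{\xi_\nu\ge\ell\}$ and nonnegative on $\{\xi_\nu\le-\ell\}$. For every cutoff $\zeta$ it follows that

$$
\int\mathcal L_0P_*\,\mathcal L_0(\zeta^4G)\ge\int_{\mathbb R^n} m\xi_\nu\,\zeta^4G .\tag{5.6}
$$

*Step 3: identification of the limit.* Insert $\psi=\zeta^4(P_\varepsilon-P_*)$ in (5.4). By (5.5), the right-hand side is at most $\int F_\varepsilon\psi$. The left-hand side is $\int\zeta^4|\mathcal L_\varepsilon P_\varepsilon|^2$ plus the pairing of $\mathcal L_\varepsilon P_\varepsilon$ with a sequence that converges strongly in $L^2$. Weak lower semicontinuity gives

$$\int\mathcal L_0P\,\mathcal L_0(\zeta^4G)\le\int m\xi_\nu\,\zeta^4G .$$

Subtracting (5.6), we obtain $\int\mathcal L_0G\,\mathcal L_0(\zeta^4G)\le0$.

Since $\mathcal L_0$ is homogeneous with constant coefficients, (5.2) holds for it at all scales. Moreover, $G$ vanishes outside a slab. Poincaré's inequality across that slab yields, for large $R$,

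$$
\int_{B_{R/2}}G^2\le C\int_{B_R}|\nabla G|^2\le CR^{-2}\int_{B_{2R}}G^2 .
$$

Iterating $n$ times and using that $G$ is bounded, we get $\int_{B_{R/2}}G^2\le CR^{-n}$. Hence $G=0$, and the whole family $P_\varepsilon$ converges to $P_*$ in $L^2_{\rm loc}$.

*Step 4: convergence of the sets.* Near $x_0$ we have $f\in N_s$ a.e. In the slab $\{|\xi_\nu|<\ell\}$ we have $\tau_-<P_*<\tau_+$, and $\tau_-<P_\varepsilon<\tau_+$ forces $\bar u=u_i\notin N_s$. So the characteristic functions converge to one locally in measure there.

Next, let $B_\rho(\xi_0)\Subset\{\xi_\nu>\ell\}$. For small $\varepsilon$, (2.1) shows that $q=\bar p-\alpha\tau_+$ satisfies $\sigma q\ge m\ell\varepsilon|q|$ on the ball $B=B_{\varepsilon\rho}(x_0+\varepsilon\xi_0)$. By Step 3, $[q]_{2,B}=o(\alpha)$, whereas $m\ell\varepsilon(\varepsilon\rho)^4=m\ell\rho^4\alpha$. Lemma 5.1 gives $q=0$, and hence $\bar u=f$, on the concentric ball of half the radius. That ball therefore does not meet $\mathcal B$. The half-space $\{\xi_\nu<-\ell\}$ is treated in the same way. ∎

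### 5.3. Expansion of the gap

**Theorem 5.4.** *Assume (H1) and (H2), and let $\alpha\to0$ with $\beta$ or $\beta/\alpha$ fixed. Then*

$$
J(\bar u)-\inf J=\beta\Big(\int_\Omega\gamma_s(f)\,dx-\Lambda\,\alpha^{1/5}+o(\alpha^{1/5})\Big),
$$

*where*

$$
\Lambda=\sum_{i=2}^{d-1}\big(720\,(s_{i-1}+s_i)\big)^{1/5}\int_{\Sigma_i}\frac{(a\nabla f\cdot\nabla f)^{2/5}}{|\nabla f|}\,d\mathcal H^{n-1}.
$$

*Proof.* Note that $\Lambda=\sum_i\int_{\Sigma_i}2\ell\,d\mathcal H^{n-1}$. By (3.3), we have to show that $\varepsilon^{-1}\int_{\mathcal B}\gamma_s(f)\to\Lambda$. Fix $T\ge K$ larger than the supremum of $m\ell$ over all $\Sigma_i$. We split $\mathcal B$ into three parts.

(i) At almost every point of $\mathcal B$ with $\delta(x)>T\varepsilon$, Lemma 5.2 gives $\varrho(x)<(K/T)^{1/4}\varepsilon$. Since $\Omega$ is Lipschitz, this part has measure at most $CT^{-1/4}\varepsilon$.

(ii) If $\delta(x)\le T\varepsilon<\operatorname{dist}(f(x),W)$, then $f(x)$ is within $T\varepsilon$ of an endpoint of its component of $N_s$ that does not lie in $W$. Such an endpoint has distance $s$ from $W$, so $\gamma_s(f(x))\le(T\varepsilon/s)^2$. This part contributes $O(\varepsilon^2)$ to the integral.

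(iii) For small $\varepsilon$, the remainder is the disjoint union of the sets $S_i=\mathcal B\cap\{|f-u_i|\le T\varepsilon\}$, $1<i<d$. On these sets $\gamma_s(f)=1+O(\varepsilon)$.

It therefore suffices to prove that $\varepsilon^{-1}|S_i|\to\int_{\Sigma_i}2\ell\,d\mathcal H^{n-1}$, and then to let $T\to\infty$.

Let $\widetilde\Sigma$ be the part of $\{f=u_i\}$ in a small neighborhood of $\overline\Omega$. By (H2), it is a $C^1$ hypersurface of finite measure. For large $R$, Fubini's theorem gives

$$
\int_{\widetilde\Sigma}\frac{|S_i\cap B_{R\varepsilon}(x_0)|}{\varepsilon^n}\,d\mathcal H^{n-1}(x_0)=\frac1\varepsilon\int_{S_i}\frac{\mathcal H^{n-1}(\widetilde\Sigma\cap B_{R\varepsilon}(x))}{\varepsilon^{n-1}}\,dx .
$$

Let $\omega_{n-1}$ be the volume of the unit ball in $\mathbb R^{n-1}$. On the left, the integrand is eventually zero for $x_0\notin\overline\Omega$, and $\widetilde\Sigma\cap\partial\Omega$ is a null set. By Proposition 5.3, the choice of $T$ and dominated convergence, the left-hand side tends to

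$$
\int_{\Sigma_i}\big|B_R(0)\cap\{|\xi\cdot\nu|<\ell\}\big|\,d\mathcal H^{n-1}=\omega_{n-1}R^{n-1}\big(1+O(R^{-1})\big)\int_{\Sigma_i}2\ell\,d\mathcal H^{n-1}.
$$

Every $x\in S_i$ is within distance $CT\varepsilon$ of $\widetilde\Sigma$. So the integrand on the right equals $\omega_{n-1}R^{n-1}(1+O(T/R)+o(1))$, uniformly in $x$. Letting $\varepsilon\to0$ and then $R\to\infty$ completes the proof. ∎

**Remark 2.** For fixed $\beta$ and small $\alpha$, the set $\mathcal B$ is the multi-bang arc $\{\bar u\in W\}$, and $\gamma_s(f)=1-O(\alpha)$ a.e. The multi-bang arc then has measure $(\Lambda+o(1))\alpha^{1/5}$. For example, take $A=-\Delta$ on $(0,1)^2$, $W=\{-1,0,1\}$ and $f=x_1-\frac12$. Then (1.1) has no solution for small $\alpha$, and

$$
J(\bar u)-\inf J=\beta\big(1-(720\,\alpha)^{1/5}+o(\alpha^{1/5})\big).
$$

## 6. Conclusion

When $Az$ is a measure, the optimality gap is bounded by an explicit integral of its density, with no regularity of the coefficients or the domain. For attainable targets, this bound is exact in the limit $\alpha\to0$ with $\beta$ or $\beta/\alpha$ fixed, and it decides solvability in that limit. Under (H1) and (H2), the first correction comes from layers of width proportional to $\alpha^{1/5}$ around the surfaces where $Az$ crosses a control state.

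The results do not decide solvability at a given $\alpha$ when the a priori bound is positive. The size of the correction for merely measurable coefficients also remains open.
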